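\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE Counting the embeddings of almost every DMDGP instance by
  means of one staircase}
\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  With probability 1, the number of embeddings of a feasible instance
  of the Discretizable Molecular Distance Geometry Problem (DMDGP) is a
  power of two. We give a short, self-contained proof of this known
  theorem. It works in every dimension and gives the exact number of
  nodes at each level of the Branch-and-Prune tree. The main difficulty
  is to exclude unexpected embeddings. We do so by examining a single
  configuration, a staircase in the integer lattice, on which
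  reflections merely change the signs of steps. Two of the three
  almost sure width bounds stated by Liberti, Lavor, Masson and
  Mucherino follow at once; the remaining one is false as stated.
\end{abstract}

\section{Introduction}
\label{s:intro}

Fix integers $n>K\ge1$ and let $[n]=\{1,\ldots,n\}$. This paper
concerns the $K$-dimensional form of a problem from protein
conformation \cite{dmdgp,source}.
\begin{quote}
{\sc Discretizable Molecular Distance Geometry Problem} (DMDGP${}_K$).
The input is a simple graph $G=(V,E,d)$ on $V=[n]$, with nonnegative
edge weights $d$, such that:
\begin{enumerate}
\item $E$ contains the set $E_D$ of all pairs $\{u,v\}$ with
  $1\le v-u\le K$;
\item for each $v>K$, the weights among $v-K,\ldots,v-1$ are the
  distances of $K$ affinely independent points.
\end{enumerate}
Positions $x':[K]\to\R^K$ realizing the weights on $[K]$ are also
given. Decide whether $x'$ extends to a map $x:V\to\R^K$ with
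$\|x_u-x_v\|=d_{uv}$ for all $\{u,v\}\in E$.
\end{quote}
Such extensions are called {\it embeddings}, and they form a set $X$.
The edges in $E_D$ are the {\it discretization edges}, and the others
are the {\it pruning edges}. The Branch-and-Prune (BP) algorithm
\cite{bp} lists $X$ by exploring a binary tree.

Every YES instance is {\it induced} by some configuration
$x\in(\R^K)^n$, meaning that $d$ and $x'$ are read off from $x$. A
statement holds {\it with probability 1} if it holds for all $x$
outside a set of Lebesgue measure zero. One may put the measure on the
discretization distances instead; Cor.~\ref{c:dist} covers this
reading.

Liberti, Lavor, Masson and Mucherino \cite[Thm.~4.6]{source} show that
$|X|$ is a power of two with probability 1, and base their bounds on
the width of the BP tree on this theorem. Their argument imports two
results from \cite{report} (see also \cite{dam}): a count of the values
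that each distance can take, and the transitivity on $X$ of a group of
partial reflections. These come from a chain of inductions on the BP
tree, and they contain the difficulty. The exponent is known to be the
number of so-called symmetry vertices; see \cite[Sect.~2]{sbbu}.

Two later works reach the same count in greater generality.
Garamv\"olgyi and Jord\'an \cite{gj} analyse sequences of partial
reflections of generic frameworks, together with the separators of
rigid graphs. The count follows from their theorems on gluing and edge
addition. Closest to our subject, da Rocha, Souza, Liberti and Lavor
\cite{cddgp} treat orders in which each vertex is attached to an
arbitrary earlier $K$-clique. They establish the count for
algebraically independent coordinates, extend it outside a closed null
set, and deduce the width of the BP tree. We consider only the
DMDGP${}_K$, and do not recover these more general results.

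Our contribution is the proof. It is easy to see that reflections at
symmetry vertices produce embeddings; the task is to show that there
are no others. This amounts to showing that certain rational functions
of $x$ are not identically zero. We observe that all of them are
positive at one and the same point, the staircase whose unit steps
cycle through the coordinate directions, because two terms of a signed
sum cancel. No group, count of distance values, separator or field
extension is needed, and the only induction is the one that lists the
branches of the tree.

The ingredients have earlier sources. Partial reflections come from
\cite{report,source}, and products of reflections taken from a single
configuration appear in \cite{sbbu}. The rationality of these maps is
exploited in \cite{gj}. The staircase is the gadget in the {\bf
NP}-hardness proof of \cite[Thm.~3.1]{source}. We know of no earlier
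use of it to prove the almost sure count.

Sect.~\ref{s:bp} describes the BP tree. Sect.~\ref{s:compl} computes
this tree for a staircase, which recovers {\bf NP}-hardness in passing.
Sect.~\ref{s:width} contains the count and the polynomial cases. The
main result is Thm.~\ref{t:main}; its proof uses only
Lemmata~\ref{l:tree}, \ref{l:stair} and~\ref{l:key}.

\section{The BP algorithm}
\label{s:bp}

For $K\le v\le n$, the {\it nodes at level $v$} of the BP tree are the
embeddings of the subgraph induced by $[v]$. We denote their set by
$X_v$, so that $X_K=\{x'\}$ and $X_n=X$. The BP finds the children of
$y\in X_{v-1}$ by intersecting the $K$ spheres with centres $y_u$ and
radii $d_{uv}$, where $v-K\le u<v$, and discarding the points that
violate a pruning edge. The {\it width} of the tree is $\max_v|X_v|$.

Call $x$ {\it nondegenerate} if any $K+1$ consecutive points of $x$ are
affinely independent. Let $G$ be induced by such an $x$, and let
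$G_D=(V,E_D,d)$. For $v>K$, let $R_v$ be the reflection in the
hyperplane through $x_{v-K},\ldots,x_{v-1}$. The $K$ spheres that have
these centres and pass through $x_v$ meet exactly in the two distinct
points $x_v$ and $R_vx_v$. Indeed, if $p\ne x_v$ is a common point,
then the bisector of $p$ and $x_v$ contains all the centres, so it is
the hyperplane of $R_v$.

For $A\subseteq\{K+1,\ldots,n\}$ and $v\in V$, let $w_1<\cdots<w_r$ be
the elements of $A\cap[v]$, and put
\[
  T^A_v=R_{w_1}\circ\cdots\circ R_{w_r},\qquad x^A_v=T^A_vx_v .
\]
The empty product is the identity, and all reflections refer to the
original configuration $x$. For $u\le v$ put
\[
  I_{uv}=\{w\in V\;|\;u+K<w\le v\},
\]
which is empty when $v-u\le K$.

\begin{lem}
\label{l:tree}
Let $x$ be nondegenerate.
\begin{enumerate}
\item[(a)] If $u\le v$ and $A\cap I_{uv}=\emptyset$, then
  $x^A_u=T^A_vx_u$, and hence $\|x^A_u-x^A_v\|=\|x_u-x_v\|$.
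\item[(b)] For $K\le v\le n$, the map $A\mapsto(x^A_1,\ldots,x^A_v)$ is
  a bijection from the subsets of $\{K+1,\ldots,v\}$ onto the nodes at
  level $v$ of the BP tree of $G_D$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We obtain $T^A_v$ from $T^A_u$ by appending, on the right, factors
$R_w$ with $u<w\le u+K$. Each of them fixes $x_u$.

(b) The case $v=K$ is trivial. Let $v>K$ and
$A\subseteq\{K+1,\ldots,v-1\}$. By (a), the isometry $T=T^A_{v-1}$
sends $x_u$ to $x^A_u$ for $v-K\le u<v$. So the node
$(x^A_1,\ldots,x^A_{v-1})$ has exactly two children, which place $v$ at
$Tx_v=x^A_v$ and at $TR_vx_v=x^{A\cup\{v\}}_v$. The claim follows by
induction.
\end{proof}

\section{Staircases and complexity}
\label{s:compl}

Let $e_1,\ldots,e_K$ be the standard basis of $\R^K$, and extend it
periodically by $e_{i+K}=e_i$. The {\it staircase} with step lengths
$c_2,\ldots,c_n>0$ is the configuration
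\[
  z_1=0,\qquad z_i=z_{i-1}+c_ie_i\quad(2\le i\le n).
\]
It is nondegenerate, since any $K$ consecutive steps are orthogonal.

\begin{lem}
\label{l:stair}
Given $A\subseteq\{K+1,\ldots,n\}$, set $\sigma_i=1$ for $i\le K$. For
$i>K$, set $\sigma_i=-\sigma_{i-K}$ if $i\in A$, and
$\sigma_i=\sigma_{i-K}$ otherwise. Then, for every staircase $z$ and
all $u<v$,
\begin{equation}
  z^A_v-z^A_u=\sum_{i=u+1}^{v}\sigma_ic_ie_i. \label{e:sum}
\end{equation}
\end{lem}
\begin{proof}
The hyperplane through $z_{w-K},\ldots,z_{w-1}$ is parallel to every
basis vector except $e_w$. Thus the linear part of $R_w$ negates $e_w$
and fixes the other basis vectors. By Lemma~\ref{l:tree}(a),
$z^A_i-z^A_{i-1}=T^A_iz_i-T^A_iz_{i-1}$. This is the vector $c_ie_i$,
negated once for each $w\in A\cap[i]$ with $w\equiv i\pmod K$, so it
equals $\sigma_ic_ie_i$. Now sum over $i$.
\end{proof}

Formula \eqref{e:sum} also verifies the reduction in
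\cite[Thm.~3.1]{source}. We include this for completeness; nothing
later depends on it.

\begin{cor}
For every $K\ge1$ the DMDGP${}_K$, with weights specified by their
squares, is {\bf NP}-hard.
\end{cor}
\begin{proof}
The {\bf NP}-complete {\sc Partition} problem asks, for positive
integers $a_1,\ldots,a_N$ with $N\ge2$, whether the number $m$ of
vectors $s\in\{-1,1\}^N$ with $\sum_\ell s_\ell a_\ell=0$ is positive.
Take the staircase with $K$ steps of length $a_1$, then $K$ steps of
length $a_2$, and so on, so that $n=KN+1$. Let it induce $G_D$ and
$x'$, and add the edge $\{1,n\}$ with weight $0$. By
Lemma~\ref{l:tree}(b) and \eqref{e:sum}, an embedding amounts to a
choice of one zero-sum sign vector for each coordinate. The only
restriction is $\sigma_2=\cdots=\sigma_K=1$, which fixes the first sign
in $K-1$ coordinates. Hence $|X|=m^K/2^{K-1}$, which is positive
exactly when $m$ is.
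\end{proof}

For $a=(1,1,1,1)$ we get $m=6$ and $|X|=2\cdot3^K$. So the power-of-two
theorem does need an exceptional set.

\section{The width of BP search trees}
\label{s:width}

\subsection{The effect of one pruning edge}

We show that the condition in Lemma~\ref{l:tree}(a) is almost always
necessary.

\begin{lem}
\label{l:key}
There is a polynomial $F$ on $(\R^K)^n$, depending only on $n$ and $K$
and nonzero at the staircase with unit steps, with the following
property. If $F(x)\ne0$, then $x$ is nondegenerate and, for all $A$ and
all $u<v$,
\[
  \|x^A_u-x^A_v\|=\|x_u-x_v\|
  \quad\Longleftrightarrow\quad A\cap I_{uv}=\emptyset .
\]
\end{lem}
\begin{proof}
The implication $\Leftarrow$ is Lemma~\ref{l:tree}(a). For the
converse, take any $A,u,v$ for which there is some $w\in A\cap I_{uv}$,
and consider
\[
  f(x)=\|x_v-x_u\|^2-\|x^A_v-x^A_u\|^2 .
\]
Let $z$ be the staircase with unit steps. The terms with indices $w-K$
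and $w$ both occur in \eqref{e:sum}, and they cancel. So every
coordinate of $z^A_v-z^A_u$ is at most the corresponding coordinate of
$z_v-z_u=\sum_{i=u+1}^ve_i$ in absolute value, and one is strictly
smaller. Hence $f(z)>0$.

Next, $f$ is a rational function. For $t>K$, define a vector $\nu_t$,
polynomial in $x$, by requiring for all $p\in\R^K$ that
\[
  \nu_t\cdot p=\det(x_{t-K+1}-x_{t-K},\;\ldots,\;x_{t-1}-x_{t-2},\;p)
\]
(so $\nu_t=1$ if $K=1$). Then $x$ is nondegenerate exactly when all the
polynomials $\Delta_t=\nu_t\cdot(x_t-x_{t-1})$ are nonzero at $x$, and
in that case
\[
  R_tp=p-2\,\frac{\nu_t\cdot(p-x_{t-1})}{\|\nu_t\|^2}\,\nu_t .
\]
Thus $f$ is a polynomial divided by a product of powers of the
$\|\nu_t\|^2$, and its numerator is nonzero at $z$. Let $F$ be the
product of all the $\Delta_t$ and of these numerators, over the
finitely many triples $A,u,v$ with $A\cap I_{uv}\ne\emptyset$.
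\end{proof}

The zero set of a nonzero real polynomial has measure zero. Therefore
$F(x)\ne0$ with probability 1.

\subsection{The number of nodes at each level}

For $K\le v\le n$, the set of {\it symmetry vertices} at level $v$ is
\[
  S_v=\{K+1,\ldots,v\}\smallsetminus
      \bigcup_{\{t,u\}\in E,\;t<u\le v}I_{tu}.
\]
It depends on the edges but not on their weights.

\begin{thm}
\label{t:main}
Let a DMDGP${}_K$ instance be induced by $x$. With probability 1, and
specifically whenever $F(x)\ne0$, we have
\[
  X_v=\{(x^A_1,\ldots,x^A_v)\;|\;A\subseteq S_v\}
  \quad\mbox{and}\quad |X_v|=2^{|S_v|}
\]
for all $K\le v\le n$. In particular, $|X|=2^{|S_n|}$ is a power of
two.
\end{thm}
\begin{proof}
By Lemma~\ref{l:tree}(b), the nodes at level $v$ for $G_D$ correspond
bijectively to the sets $A\subseteq\{K+1,\ldots,v\}$. By
Lemma~\ref{l:key}, the node given by $A$ satisfies an edge $\{t,u\}$
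with $t<u\le v$ exactly when $A\cap I_{tu}=\emptyset$. So it lies in
$X_v$ exactly when $A\subseteq S_v$.
\end{proof}

This completes the proof of the main result. The next statement moves
the measure from positions to distances, and includes NO instances.

\begin{cor}
\label{c:dist}
There is a null set $Z\subseteq\R^{E_D}$ such that every instance whose
vector of discretization distances lies outside $Z$ satisfies
$|X_v|\in\{0,2^{|S_v|}\}$ for all $K\le v\le n$, whatever its pruning
edges and their weights.
\end{cor}
\begin{proof}
First let $v=n$. Let $L$ be the linear space of configurations with
$x_1=0$ and $x_i\in\mathrm{span}(e_2,\ldots,e_i)$ for $2\le i\le K$.
Every configuration can be moved into $L$ by an isometry, and
$\dim L=\binom K2+K(n-K)=|E_D|$. Since $L$ contains the staircase with
unit steps, $\{x\in L\;|\;F(x)=0\}$ is null in $L$. The map sending
$x\in L$ to its discretization distances is Lipschitz, between spaces
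of equal dimension, so the image $Z_n$ of this set is null.

Suppose that the discretization distances avoid $Z_n$ and that
$X\ne\emptyset$. Move an embedding into $L$, together with $x'$; this
does not change $|X|$. The moved embedding is not a zero of $F$, so
Thm.~\ref{t:main} applies. The same argument for the subgraph induced
by $[v]$, where $K<v<n$, excludes a null set of distances on that
subgraph, and hence a null set $Z_v\subseteq\R^{E_D}$. Take
$Z=\bigcup_{v>K}Z_v$.
\end{proof}

\subsection{The pruning group}

The group structure, which drives the proof in \cite{source}, is now a
consequence. For $w>K$ and an embedding $y$ of $G_D$, the {\it partial
reflection} $g_w(y)$ is obtained by reflecting $y_w,\ldots,y_n$ in the
hyperplane through $y_{w-K},\ldots,y_{w-1}$.

\begin{cor}
If the instance is induced by $x$ and $F(x)\ne0$, then the group
$\langle g_w\;|\;w\in S_n\rangle$ is isomorphic to $C_2^{|S_n|}$ and
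acts freely and transitively on $X$.
\end{cor}
\begin{proof}
Let $T=T^A_{w-1}$. By Lemma~\ref{l:tree}(a), the reflection that $g_w$
uses at $x^A$ is $TR_wT^{-1}$. For $v\ge w$, multiplying $T^A_v$ on the
left by this reflection inserts the factor $R_w$ if it is absent, and
deletes it otherwise. Hence $g_w(x^A)=x^{A\triangle\{w\}}$, where
$\triangle$ is the symmetric difference. Now apply
Lemma~\ref{l:tree}(b) and Thm.~\ref{t:main}.
\end{proof}

This is \cite[Thm.~4.5]{source}, with the index range corrected as in
the later literature \cite{sbbu}: a pruning edge $\{u,v\}$ does not
exclude the generator $g_{u+K}$, which preserves its length.

\subsection{Polynomial cases}

By Thm.~\ref{t:main}, the BP tree of a YES instance has width exactly
$2^{\max_v|S_v|}$ with probability 1. The following bounds contain
Props.~4.7 and~4.9 of \cite{source}. Call a vertex $v>K$ {\it free} if
no pruning edge joins it to an earlier vertex.

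\begin{prop}
Consider an instance that is induced by some $x$ with $F(x)\ne0$, or
whose vector of discretization distances lies outside $Z$. Let $v_0>K$.
\begin{enumerate}
\item[(a)] If no vertex $v>v_0$ is free, then the width is at most
  $2^{v_0-K}$.
\item[(b)] If every free vertex $v>v_0$ is a power of two, then the
  width is at most $2^{v_0-K}n$.
\end{enumerate}
For fixed $v_0$, the BP thus visits $O(n)$ nodes in case (a) and
$O(n^2)$ nodes in case (b).
\end{prop}
\begin{proof}
A pruning edge $\{t,u\}$ with $t<u$ has $u\in I_{tu}$, so every element
of $S_v$ is free. There are at most $v_0-K$ free vertices in case (a),
and at most $v_0-K+\log_2n$ in case (b). Apply Thm.~\ref{t:main} or
Cor.~\ref{c:dist}.
\end{proof}

The remaining bound, \cite[Prop.~4.8]{source}, is false as stated. It
asserts width at most $2^{v_0-K}$ under the following hypothesis: each
run of $r$ consecutive vertices beyond $v_0$ that meet no pruning edge
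is preceded by a vertex $v$ having a pruning edge $\{u,v\}$ with
$v-u\ge r$. Take $K=3$, $v_0=4$, an odd $n\ge7$, and the pruning edges
$\{v-4,v\}$ for odd $v\ge5$. The runs are single even vertices, so the
hypothesis holds. But $I_{v-4,v}=\{v\}$, whence
$S_n=\{4,6,\ldots,n-1\}$. With probability 1 there are $2^{(n-3)/2}$
nodes at level $n$, whereas the asserted bound is $2$. By
Thm.~\ref{t:main}, the bound $2^{v_0-K}$ holds with probability 1 if
and only if $|S_v|\le v_0-K$ for every $v$.

\section{Conclusion}

On the staircase with unit steps, a set of partial reflections strictly
shortens the distance from $u$ to $v$ as soon as one of them has its
index in $I_{uv}$. Since reflections are rational maps, this one
example determines the BP tree of almost every feasible DMDGP${}_K$
instance. The power-of-two theorem, the transitivity of the pruning
group and the exact width of the tree all follow, each with
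probability~1.

\end{document}
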